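# The Optimal Value of Budgeted Prompt Expansion and Refinement in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prompt is improved by generating candidates, observing their noisy scores, and using those scores to generate better candidates. We ask how much improvement $T$ evaluations can buy. A prompt is a long sequence over a compact alphabet, such as a latent vector or a token string. Its mean score has a Gaussian prior with a smooth isotropic or dot-product covariance. With noise variance $\sigma^2$, we prove that no procedure with $k$ rounds has expected score above $(\Lambda_k+o(1))\sqrt T/\sigma$, where $\Lambda_k$ is the value of a stochastic control problem for a single position of the prompt. The bound includes fully sequential procedures. When the dimension is large relative to $T$, a procedure based on score-weighted averaging attains $(\Lambda_k-o(1))\sqrt{T/(1+\sigma^2)}$. The constant is therefore exact in the high-noise limit. We solve the control problem for wide latent boxes. For the squared-exponential prior with two rounds, the optimal share of the budget for the first round is $1/e$.

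## 1 Introduction

The output of a language model depends on its prompt, and a prompt can be assessed only through costly calls to the model. Each assessment uses a few test items, so its noise can be much larger than the differences between prompts. A user must decide which candidates to create, how often to evaluate them, and when to move the search.

Zhang, He, Righter and Zheng [1] treat this task as simulation optimization. They expand example prompts into a candidate set in a latent space, evaluate candidates with a surrogate model, and then refine the search beyond that set. They prove consistency and demonstrate sample efficiency by experiment. They leave open how the budget should be divided between evaluation and refinement.

Their latent space has 3,584 dimensions and their budgets are typically 50 to 1,000 evaluations. At that scale, the question is how good a prompt can be found long before the space has been explored. Answering it presents two challenges. First, the competing procedures can be arbitrary discontinuous functions of all past scores. Second, boxes and token spaces have no rotational symmetry, so the state of a search is not described by distances alone.

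### 1.1 Introduction to the Method and Results

The method has two stages. The **planning stage** solves a control problem for one position of the prompt and uses no evaluations. The **evaluation and refinement stage** runs the resulting plan at all positions simultaneously.

The results are as follows.

1. The control problem bounds the performance of every procedure, in every dimension and for any number of rounds. In high dimension the proposed procedure attains this bound up to the factor $\sqrt{1+\sigma^{-2}}$ (Theorem 1).
2. For wide latent boxes we find the constant explicitly for every isotropic prior in our class, together with the perturbation sizes and the budget of each round (Theorem 2).
3. For token strings we compute the value of a simple frequency update. For exponential Hamming covariances with short correlation length, it attains at least 82% of the optimal constant (Proposition 2).

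### 1.2 Literature Review

Correlated Gaussian priors underlie the knowledge gradient [2] and GP-UCB [3]. Their guarantees do not identify the optimal value when the budget is below the dimension. Wu et al. [4] observe that local search finds very good values of high-dimensional Gaussian fields, and they prove convergence to stationary points. Benning and Döring [5] derive deterministic limits for gradient span algorithms on isotropic fields. Neither work bounds all procedures. Singhvi et al. [6] obtain exact cumulative regret for high-dimensional Gaussian bandits.

The closest theory concerns spin glasses. Subag [7] optimizes along paths with orthogonal increments. El Alaoui, Montanari and Sellke [8] describe the best message-passing algorithm by a stochastic control problem, and Huang and Sellke [9] prove a matching bound for Lipschitz algorithms. We borrow the idea of a single-coordinate control problem from this work. Those algorithms have access to exact derivatives. Here the resource is the number of noisy function values, the formula is different, and the upper bound assumes no regularity of the procedure.

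Our proof uses the pinning method [10, 11] and Talagrand's transport inequality [12]. The procedure belongs to the family of estimation-of-distribution algorithms [13] and weighted recombination strategies [14]. A related update has been used for prompt tokens [15].

## 2 Problem Description

A prompt is a sequence $x\in\mathcal A^D$, where the alphabet $\mathcal A\subset\mathbb R^m$ is compact. An interval gives a latent box. The $m$ standard basis vectors give token strings over a vocabulary of size $m$. The similarity of two prompts is
$$R(x,x')=\frac1D\sum_{i=1}^D\rho(x_i,x_i').$$
Let $I$ be the smallest interval containing the range of $\rho$ on $\mathcal A^2$.

**Assumption 1.** The mean score $v$ is a centered Gaussian process with covariance $\xi(R(x,x'))$ and variance at most one. One of the following holds.

1. *Isotropic case.* $\rho(a,a')=-|a-a'|^2/2$ and $\xi(r)=\int e^{sr}\nu(ds)$, where $\nu$ is a measure on $[0,\infty)$ with $\int s^2\,d\nu<\infty$.
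2. *Dot-product case.* $\rho(a,a')=a\cdot a'$ and $\xi(r)=\sum_l\xi_lr^l$ with $\xi_l\ge0$. The series and its first two derivatives converge absolutely on $I$.

The first case includes the squared-exponential, rational quadratic and Matérn-5/2 kernels. The second includes exponential Hamming kernels and mixed $p$-spin models.

Evaluating $x_t$ returns $y_t=v(x_t)+\sigma\varepsilon_t$, with independent standard normal $\varepsilon_t$. After at most $T$ evaluations, a procedure returns a prompt $\hat x$, which it need not have evaluated. A *$k$-round procedure* evaluates $k$ batches of predetermined sizes and chooses each batch from the earlier scores. The case $k=\infty$ allows every sequential procedure. Randomization is allowed. We study
$$V_k=\sup\ \mathbb E\,v(\hat x),$$
where the supremum is over $k$-round procedures.

## 3 Planning Stage

A *$k$-round plan* describes one position. It has a filtration $\mathcal P_0\subset\dots\subset\mathcal P_k$, and each round has finitely many *groups*. A group $g$ in round $j$ has:

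- a deterministic budget share $\tau_g$, where all shares sum to one;
- a $\mathcal P_{j-1}$-measurable probability distribution $\mu_g$ on $\mathcal A$;
- a $\mathcal P_j$-measurable standard normal vector $Z_g\in\mathbb R^m$.

The vectors $Z_g$ of round $j$ are independent of each other and of $\mathcal P_{j-1}$. The plan ends with a $\mathcal P_k$-measurable letter $X\in\mathcal A$. Put
$$W_g=\operatorname{Cov}(\mu_g)^{1/2}Z_g,\qquad R_g=\mathbb E\int\rho(X,a)\,\mu_g(da).$$
The value of the plan is
$$\sum_g\sqrt{\tau_g}\;\xi'(R_g)\;\mathbb E[X\cdot W_g].\tag{1}$$
Let $\Lambda_k$ be the supremum of (1), and let $\Lambda_\infty=\sup_k\Lambda_k$. These constants are finite by the Cauchy–Schwarz inequality, and they do not depend on $T$, $D$ or $\sigma$.

The distribution $\mu_g$ generates candidate letters, and $W_g$ is the evidence obtained about them. More diverse candidates produce more evidence. They are also less similar to the final prompt, which is reflected in the factor $\xi'(R_g)$.

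For example, when $\mathcal A=\{-1,1\}$ in the dot-product case, the definition reads
$$\Lambda_\infty=\sup\ \mathbb E\Big[X\int_0^1\xi'\big(\mathbb E[Xa_t]\big)\sqrt{1-a_t^2}\,dB_t\Big].$$
Here $B$ is a Brownian motion, $a_t\in[-1,1]$ is an adapted step process, and $X=\pm1$.

We call a plan *simple* if it has three properties:

- the $\mu_g$ and $X$ take finitely many values;
- the conditional probabilities of each round's distributions, and of $X$, given the earlier pairs $(\mu_g,W_g)$, are Lipschitz in the $W_g$;
- every term of (1) is nonnegative.

We denote these conditional probabilities by $\pi_1,\dots,\pi_{k+1}$.

**Proposition 1.** *The supremum defining $\Lambda_k$ may be restricted to simple plans.*

The proof is in Appendix A.3.

## 4 Evaluation and Refinement Stage

Each position keeps its own history and follows the plan.

**Algorithm 1.** The input is a simple plan and a budget $T$.

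1. For each round $j=1,\dots,k$:
   - Each position $i$ independently draws its distributions $\mu_{g,i}$ from $\pi_j$, given its history.
   - For each group $g$, generate $\lfloor\tau_gT\rfloor$ prompts with independent letters $x_{t,i}\sim\mu_{g,i}$, and evaluate each once.
   - Center the scores of the group and scale them to a unit vector $w$.
   - Append $\mu_{g,i}$ and $W_{g,i}=\sum_{t\in g}w_tx_{t,i}$ to the history of position $i$.
2. Each position independently draws $\hat x_i$ from $\pi_{k+1}$.

For a fixed plan, the algorithm takes $O(TD)$ operations and does not need to know $\sigma$.

**Theorem 1.** *Let Assumption 1 hold and fix $k\in\{1,2,\dots,\infty\}$. Let $D$ and $\sigma$ depend on $T$, with $\inf\sigma>0$ and $T/\sigma^2\to\infty$.*

*(a) For arbitrary $D$,*
$$V_k\le(\Lambda_k+o(1))\frac{\sqrt T}{\sigma}.$$

*(b) If $T/D\to0$, Algorithm 1 with a simple plan of value $\Lambda$ has expected score at least $(\Lambda-o(1))\sqrt{T/(1+\sigma^2)}$. Hence*
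$$V_k\ge(\Lambda_k-o(1))\sqrt{\frac{T}{1+\sigma^2}}.$$

*In particular, if $T/D\to0$ and $\sigma\to\infty$, then $\sigma V_k/\sqrt T\to\Lambda_k$.*

The proofs are in Appendices A.2 and A.3. At $\sigma=4$ the two leading terms differ by about 3%.

For comparison, a set of $N$ candidates built without scores has expected maximum at most $\sqrt{2\log N}$. Selection from such a set can reach the order in Theorem 1 only if $N$ is exponential in $T/\sigma^2$. Algorithm 1 reaches that order with $T$ candidates, because it combines their scores into a new prompt.

## 5 Budget Allocation

### 5.1 Latent Space

In the isotropic case, define
$$h(r)=\sup_{u>0}\ u\,\xi'\Big(-\frac{r+u}2\Big)^2,$$
$$S_k=\sup_{r_0\ge\dots\ge r_k=0}\ \sum_{j=1}^k(r_{j-1}-r_j)\,h(r_{j-1}),\qquad S_\infty=\int_0^\infty h(r)\,dr.$$

**Theorem 2.** *In the isotropic case, $\Lambda_k^2\le S_k$ for every alphabet. For $\mathcal A=[-L,L]$, we have $\Lambda_k^2\to S_k$ as $L\to\infty$.*

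*For the squared-exponential prior $\xi(r)=e^r$, we have $S_\infty=1/e$ and $S_k=\alpha_k/e$, where*
$$\alpha_0=0,\qquad\alpha_j=e^{\alpha_{j-1}-1}.$$
*The optimal allocation gives round $j$ the fraction $1-\alpha_{j-1}$ of the evaluations used in rounds $1,\dots,j$. Procedures with any other limiting allocation satisfy Theorem 1(a) with a constant strictly below $\sqrt{S_k}$, uniformly in $L$.*

The proof is in Appendix A.4. In the optimal plan, round $j$ perturbs the current center with the variance $u$ that attains $h(r_{j-1})$. It then moves the center by squared distance $r_{j-1}-r_j$. Its budget is proportional to $(r_{j-1}-r_j)h(r_{j-1})$.

For the squared-exponential prior with two rounds, the first round receives $1/e$ of the budget and the refinement round receives the rest. One, two and three rounds attain 61%, 73% and 79% of the fully sequential constant.

### 5.2 Token Space

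**Proposition 2.** *Let $\mathcal A$ consist of the $m$ standard basis vectors, in the dot-product case. Then*
$$\Lambda_\infty^2\ge\int_{1/m}^1(1-q)\,\xi'(q)^2\,dq.$$

The proof is in Appendix A.5. Its plan is the small-step limit of adding a multiple of $W_g$ to the token frequencies. For $\xi(q)=e^{-\lambda(1-q)}$ and $m\ge2$, the integral tends to $1/4$ as $\lambda\to\infty$. This covariance is also isotropic, so Theorem 2 gives $\Lambda_\infty^2\le1/e$. The frequency update therefore attains, in this limit, at least the fraction $\sqrt e/2>0.82$ of the optimal constant.

## 6 Conclusion

We have reduced budgeted prompt search in high dimension to a control problem for one position, and solved that problem for wide latent boxes. The result has three limitations. At a fixed noise level, the factor $\sqrt{1+\sigma^{-2}}$ remains between the bounds. Attainability is proved only for $T=o(D)$. Finally, the conclusions concern a Gaussian prior, and we have not tested them on language models.

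## Appendix A Proofs

### A.1 Preliminaries

Constants $C$ depend only on $\mathcal A$ and $\xi$. Give $E=(\mathbb R^m)^D$ the inner product $\langle x,x'\rangle=D^{-1}\sum_ix_i\cdot x_i'$.

**Features.** Let $b(x)=-\|x\|^2/2$ in the isotropic case and $b(x)=0$ otherwise. Identify a prompt with $(x,b(x))\in E\oplus\mathbb R$. For points $p=(c,b)$ and $p'=(c',b')$ in the convex hull of the prompts, set
$$R(p,p')=\langle c,c'\rangle+b+b'.$$
This extends $R$, is affine in each argument, and takes values in $I$.

In the isotropic case let $\phi(c,b)=\big(e^{sb}(\sqrt s\,c)^{\otimes l}/\sqrt{l!}\big)_{l\ge0}$, viewed as a function of $s$ in $L^2(\nu)$. In the dot-product case let $\phi(c,b)=(\sqrt{\xi_l}\,c^{\otimes l})_{l\ge0}$. Let $G_p$ be the termwise derivative of $\phi$ in $c$. Summing the series gives
$$\begin{aligned}\langle\phi(p),\phi(p')\rangle&=\xi(R(p,p')),\\ \langle G_p\Delta,\phi(p')\rangle&=\xi'(R(p,p'))\langle\Delta,c'\rangle,\\ \|G_p\Delta\|^2&=\xi'(R(p,p))\|\Delta\|^2+\xi''(R(p,p))\langle c,\Delta\rangle^2.\end{aligned}\tag{2}$$
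In particular, $\|G_p\|\le C$.

**Innovations.** Let $K$ be the kernel matrix of the evaluated prompts, and let $K+\sigma^2\mathrm{Id}=\Gamma\Gamma^\top$ be the Cholesky factorization. Then $\|\Gamma^{-1}\|\le1/\sigma$. Put
$$z=\Gamma^{-1}y,\qquad\omega_t=\sum_{s\le t}(\Gamma^{-1})_{ts}\,\phi(x_s).$$
By sequential Gaussian conditioning, $z_t$ is standard normal and independent of the past, and $\omega_t$ is known before $y_t$ is observed. The posterior mean at $x$ is $\langle\sum_tz_t\omega_t,\phi(x)\rangle$.

The Gram matrix of the $\omega_t$ is $\mathrm{Id}-\sigma^2\Gamma^{-1}\Gamma^{-\top}$. Since $\Gamma_{tt}^2\le1+\sigma^2$,
$$\Big\|\sum_ta_t\omega_t\Big\|\le|a|\quad(a\in\mathbb R^T),\qquad\|\omega_t\|^2\le\frac1{1+\sigma^2}.\tag{3}$$

### A.2 Proof of Theorem 1(a)

Put $n=T/\sigma^2$ and fix a large integer $J$, with $J\ge k$ if $k$ is finite. The notation $o(1)$ refers to $T\to\infty$ with $J$ fixed. For random quantities it means convergence in $L^2$.

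We may assume that the procedure is deterministic and uses all $T$ evaluations. Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$. We will construct plans whose average value is nearly $\mathbb Ev(\hat x)/\sqrt n$.

**Step 1: Side information.** Split time into at most $2J$ blocks $(t_{j-1},t_j]$ of length at most $2T/J$. For finite $k$, let each block lie within one round.

In each block, sort the numbers $R(x_t,\hat x)$. Cut the sorted list into $J^2$ consecutive pieces whose sizes differ by at most one. Record the first value of each nonempty piece, rounded to a grid of mesh $1/J$ in $I$. The ranges of the pieces sum to at most $|I|$. Replacing every entry by its record therefore causes a total squared error of at most $(C/J^2+o(1))T$.

Let $U$ be the list of records. Write $\mathcal G_t=\mathcal F_t\vee\sigma(U)$, $\hat p=(\hat x,b(\hat x))$ and
$$p_j=(c_j,b_j)=\mathbb E[\hat p\mid\mathcal G_{t_j}].$$

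We now enlarge $U$. Suppose that $\mathbb E\|\operatorname{Cov}(\hat p\mid\mathcal G_{t_j})\|_{\rm op}>\epsilon$ for some $j$. Append to $U$ the projection of $\hat p$ on a top unit eigenvector of this covariance, rounded to mesh $\sqrt\epsilon$. The conditional variance of that projection falls to at most $\epsilon/4$. Thus $\mathbb E\|p_j\|^2$ rises by at least $\epsilon/2$, and no other $\mathbb E\|p_{j'}\|^2$ falls. The process stops after at most $CJ/\epsilon$ steps.

The final $U$ is a function of the data. Its number of values, $N_U$, is bounded in terms of $J$ and $\epsilon$. Let $\epsilon\to0$ so slowly that $\log N_U=o(n)$. Uniformly over bounded $\mathcal G_{t_j}$-measurable vectors $a$,
$$\langle a,\hat p-p_j\rangle=o(1),\qquad\langle a,p_{j'}-p_j\rangle=o(1)\quad(j'>j).\tag{4}$$

**Step 2: Groups.** Say that block $j$ is *announced* at the start of its round if $k<\infty$, and at time $t_j$ if $k=\infty$. In both cases its prompts are known when it is announced. All earlier blocks have been announced when block $j$ starts.

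Sort the prompts of a block by $R(x_t,p)$, where $p$ is the conditional mean of $\hat p$ at the announcement. Cut them into groups $g$ with the sizes used in Step 1. Let $\tau_g=|g|/T$, and let $\bar R_g$ be the record of the corresponding piece.

Group membership is known at the announcement, $\tau_g$ is deterministic, and $\bar R_g$ is a function of $U$. By (4), $R(x_t,p)-R(x_t,\hat x)=o(1)$. Sorting does not increase Euclidean distance, so
$$\mathbb E\sum_g\sum_{t\in g}\big(R(x_t,\hat x)-\bar R_g\big)^2\le(C/J^2+o(1))\,T.\tag{5}$$

**Step 3: Restoring independence.** Let $\tilde z_t$ be the image of $z_t$ under the increasing map that sends its conditional law given $\mathcal G_{t-1}$ to $N(0,1)$. This conditional law has a density. Hence $\tilde z_t$ is standard normal and independent of $\mathcal G_{t-1}$, and $(U,\tilde z_1,\dots,\tilde z_t)$ generates $\mathcal G_t$ up to null sets.

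Talagrand's inequality [12] states that the increasing coupling of a law on $\mathbb R$ with $N(0,1)$ has mean squared distance at most twice their relative entropy. The chain rule for entropy then gives $\mathbb E|z-\tilde z|^2\le2\log N_U$. By (3),
$$\mathbb Ev(\hat x)=\sum_j\mathbb E\langle\zeta_j,\phi(\hat x)\rangle+o(\sqrt n),\qquad\zeta_j=\sum_{t_{j-1}<t\le t_j}\tilde z_t\omega_t.$$

**Step 4: Linearization.** Let $M_j=\mathbb E[\phi(\hat x)\mid\mathcal G_{t_j}]$. The $j$th term above equals $\mathbb E\langle\zeta_j,M_j-M_{j-1}\rangle$.

Take a conditionally independent copy $\hat p'$ of $\hat p$. By (2), $\|M_j-\phi(p_j)\|^2$ is the conditional expectation of
$$\xi(R(\hat p,\hat p'))-2\xi(R(\hat p,p_j))+\xi(R(p_j,p_j)).$$
Each argument differs from $R(p_j,p_j)$ by $o(1)$, because the conditional covariance has small operator norm. Hence $M_j=\phi(p_j)+o(1)$.

Put $\Delta_j=c_j-c_{j-1}$, $\delta_j=\|\Delta_j\|^2$ and $q=R(p_{j-1},p_{j-1})$. By (4), both $\langle c_{j-1},\Delta_j\rangle$ and $b_j-b_{j-1}$ are $o(1)$. By (2), the two vectors $\phi(p_j)-\phi(p_{j-1})$ and $G_{p_{j-1}}\Delta_j$ therefore have squared norms and inner product all equal to $\xi'(q)\delta_j+O(\delta_j^2)+o(1)$. It follows that
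$$\|M_j-M_{j-1}-G_{p_{j-1}}\Delta_j\|\le C\delta_j+o(1).$$

By (4) the $\Delta_j$ are orthogonal up to $o(1)$, so $\sum_j\delta_j\le C+o(1)$. Burkholder's inequality and (3) give $\mathbb E\|\zeta_j\|^4\le C(n/J)^2$. Thus $\max_j\|\zeta_j\|$ has $L^2$ norm at most $C\sqrt n\,J^{-1/4}$.

For $t$ in block $j$, define the predictable vector $f_t=G_{p_{j-1}}^*\omega_t\in E$. By the martingale property we may replace $\Delta_j$ by $\hat x$ in $\mathbb E\langle G_{p_{j-1}}^*\zeta_j,\Delta_j\rangle$. We obtain
$$\mathbb Ev(\hat x)\le\mathbb E\Big\langle\hat x,\sum_t\tilde z_tf_t\Big\rangle+(CJ^{-1/4}+o(1))\sqrt n,\qquad\sum_t\|f_t\|^2\le Cn.\tag{6}$$

**Step 5: The variance available to one position.** For $t\in g$, put $u_t=\xi'(\bar R_g)x_t$ and $u_t^\circ=\xi'(\bar R_g)(x_t-\bar x_g)$, where $\bar x_g$ is the group average. Regard $f$, $u$ and $u^\circ$ as arrays with rows indexed by time, with norm $\|f\|^2=\sum_t\|f_t\|^2$.

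By (2), the rows of $f$ in block $j$ are obtained by applying $\Gamma^{-1}$ to the array
$$\big(\xi'(R(x_t,p_{j-1}))\,x_t\big)_{t\le t_j}.$$
For $t\le t_{j-1}$, (4) gives $R(x_t,p_{j-1})=R(x_t,\hat x)+o(1)$. For $t$ in block $j$ there is an additional error of at most $C\|p_j-p_{j-1}\|$, and $\sum_j\mathbb E\|p_j-p_{j-1}\|^2\le C$. Using (5) and $\|\Gamma^{-1}\|\le1/\sigma$, and summing over blocks,
$$\mathbb E\|f-\Gamma^{-1}u\|^2\le(C/J+o(1))\,n.\tag{7}$$

Restrict all arrays to their first $t_j$ rows. Let $P_j$ be the orthogonal projection of $\mathbb R^{t_j}$ onto the span of the vectors $\Gamma^{-1}\mathbf 1_g$, for the groups in the first $j$ blocks. Since $u-u^\circ$ is constant on groups,
$$f=(\mathrm{Id}-P_j)\Gamma^{-1}u^\circ+(\mathrm{Id}-P_j)(f-\Gamma^{-1}u)+P_jf.\tag{8}$$
The rank of $P_j$ is at most $2J^3$. By (3), $f$ has operator norm at most $C\sqrt J$. Hence $\|P_jf\|^2\le CJ^4=o(n)$.

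Choose a position $i$ uniformly and independently. Let $\mu_g$ be the empirical distribution of $(x_{t,i})_{t\in g}$, and put
$$A_j=\sum_{g\text{ in blocks }1,\dots,j}\tau_g\,\xi'(\bar R_g)^2\operatorname{Cov}(\mu_g).$$
At position $i$, the first term of (8) is a $t_j\times m$ matrix whose $m\times m$ Gram matrix is at most $nA_j$. By (7), the other two terms there have total Frobenius norm at most $\sqrt n\,\chi$, simultaneously for all $j$, where $\mathbb E\chi^2\le C/J+o(1)$. Also $\|A_j\|\le C$ and $\|A_j-A_{j-1}\|\le C/J$.

Set $\eta=J^{-1/4}$. By Markov's inequality, outside an event of probability $CJ^{-1/2}+o(1)$,
$$\frac1n\sum_{s\le t}f_{s,i}f_{s,i}^\top\preceq A_{j-1}+\eta\,\mathrm{Id}\quad\text{for every }j\text{ and every }t\text{ in block }j.\tag{9}$$

Let $\beta_t=f_{t,i}/\sqrt n$ before the first time at which (9) fails, and $\beta_t=0$ from that time on. This sequence is predictable. With $X=\hat x_i$, (6) and the Cauchy–Schwarz inequality give
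$$\frac{\mathbb Ev(\hat x)}{\sqrt n}\le\mathbb E\Big[X\cdot\sum_t\tilde z_t\beta_t\Big]+CJ^{-1/4}+o(1).\tag{10}$$

**Step 6: Constructing the plan.** Fix a value of $U$. We simulate $i$ and $\tilde z_1,\dots,\tilde z_T$, which determine the whole run. We also maintain a hidden vector $H\in\mathbb R^m$ whose conditional law, given the simulated history, is $N(0,\Sigma)$. Initially $H=\sqrt\eta\,Z_0$ with $Z_0$ standard normal.

- When a group $g$ is announced, draw a fresh standard normal $Z_g$. Add $\sqrt{\tau_g}\,\xi'(\bar R_g)W_g$ to $H$, where $W_g=\operatorname{Cov}(\mu_g)^{1/2}Z_g$, and add its covariance to $\Sigma$.
- At evaluation $t$, the definition of $\beta_t$ ensures that $\Sigma\succeq\beta_t\beta_t^\top$. We can therefore draw $\tilde z_t$, conditionally on $H$, so that $(\tilde z_t,\,H-\tilde z_t\beta_t)$ has law $N(0,1)\otimes N(0,\Sigma-\beta_t\beta_t^\top)$ given the history. Replace $H$ by $H-\tilde z_t\beta_t$ and $\Sigma$ by $\Sigma-\beta_t\beta_t^\top$.

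The simulated run has the correct conditional law given $U$. At the end, $X$ is a function of the history, so $\mathbb E[X\cdot H\mid U]=0$. Therefore
$$\mathbb E\Big[X\cdot\sum_t\tilde z_t\beta_t\,\Big|\,U\Big]\le\sum_g\sqrt{\tau_g}\,\xi'(\bar R_g)\,\mathbb E[X\cdot W_g\mid U]+C\sqrt\eta.$$

The variables $\mu_g$, $Z_g$ and $X$ form a plan with one round for each announcement time. For finite $k$, this plan has the same rounds and round shares as the procedure.

Its similarity $R_g$ is the conditional expectation, given $U$, of the group average of $R(x_t,\hat x)$. The $W_g$ are orthogonal in $L^2$, so replacing $\bar R_g$ by $R_g$ changes the last sum by at most
$$C\Big(\sum_g\tau_g(R_g-\bar R_g)^2\Big)^{1/2}.$$
By (5), this has expectation at most $C/J+o(1)$. Averaging over $U$ and using (10),
$$\mathbb Ev(\hat x)/\sqrt n\le\Lambda_k+CJ^{-1/8}+o(1).$$
Let $T\to\infty$ and then $J\to\infty$. ∎

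### A.3 Proofs of Proposition 1 and Theorem 1(b)

**Proposition 1.** The set $\mathcal A$ and its space of probability distributions are compact. Rounding $X$ and each $\mu_g$ to fine finite nets changes (1) arbitrarily little.

For each fixed sequence of distributions, the joint law then has density $\prod_j\pi_j$ with respect to the product of the laws $N(0,\operatorname{Cov}\mu_g)$. Approximate each $\pi_j$ in $L^1$ of this product by Lipschitz probability vectors. The joint law changes little in total variation. The $W_g$ have bounded second moments, so (1) also changes little.

Finally, replace $Z_g$ by $-Z_g$ wherever its term in (1) is negative. ∎

**Theorem 1(b).** Constants may now depend on the plan.

**Step 1: An identity.** Gaussian conditioning gives $(K+\sigma^2\mathrm{Id})^{-1}y=\mathbb E[\varepsilon\mid\text{data}]/\sigma$. Inserting this in the formula for the posterior mean yields
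$$\sigma\,\mathbb Ev(\hat x)=\mathbb E\sum_t\varepsilon_t\,\xi(R(\hat x,x_t)).$$
Algorithm 1 uses only scores centered within groups. The group means of the noise are thus independent of all the prompts, including $\hat x$. We may therefore replace $\varepsilon$ by its group-centered version $\varepsilon^\circ$.

Fix a group of size $N$, and condition on everything that precedes the generation of its prompts. Let $(c,b)$ be the mean of $(x_t,b(x_t))$. Define $Y:\mathbb R^N\to E$ by $Yw=\sum_tw_t(x_t-c)$.

An $N\times D$ matrix with independent, bounded, centered entries has operator norm $O(\sqrt N+\sqrt D)$, with sub-Gaussian tails [16, Theorem 4.4.5]. Applying this to each of the $m$ components shows that $\|Y\|$ has bounded moments. Also $\mathbb E\sum_t(b(x_t)-b)^2\le CN/D$.

Put $R_g^*=R(\hat x,(c,b))$. Then
$$R(\hat x,x_t)-R_g^*=\langle\hat x,x_t-c\rangle+b(x_t)-b.$$
The squares of these differences sum to at most $C\|Y\|^2+2\sum_t(b(x_t)-b)^2$. The noise of the group is independent of its prompts. Taylor expansion around $R_g^*$, with $\sum_t\varepsilon_t^\circ=0$, gives
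$$\sigma\,\mathbb Ev(\hat x)=\sum_g\mathbb E\big[\xi'(R_g^*)\,|\varepsilon_g^\circ|\,\langle\hat x,W_g'\rangle\big]+O(\sqrt{\log T}).\tag{11}$$
Here $W_g'=Yw'$ with $w'=\varepsilon_g^\circ/|\varepsilon_g^\circ|$. The statistic used by the algorithm is $Yw$.

**Step 2: The weights.** Let $\bar v=\langle\psi,\phi(\cdot)\rangle$ be the posterior mean before the group. By (3), $\mathbb E\|\psi\|^2\le T$.

Let $x^{(i)}$ differ from $x$ only at position $i$. The Gram matrix of the $D$ vectors $\phi(x)-\phi(x^{(i)})$ has diagonal entries $O(1/D)$. Its off-diagonal entries are second differences of $\xi$ with increments $O(1/D)$, so they are $O(1/D^2)$. Its norm is therefore $O(1/D)$. The Efron–Stein inequality now bounds the conditional variance of $\bar v(x_t)$ by $C\|\psi\|^2/D$, whose mean tends to zero.

Given the earlier data and the prompts, the residuals $e_t=v(x_t)-\bar v(x_t)$ are centered Gaussian with variance at most one. They are independent of the group's noise. The centered score vector is $\sigma\varepsilon^\circ+e^\circ$ plus a vector of norm $o_P(\sqrt N)$. Consequently $\|w\|_\infty$ and $\|w'\|_\infty$ tend to zero in probability, and
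$$\theta_g:=w\cdot w'=\frac{\sigma}{\sqrt{\sigma^2+|e^\circ|^2/N}}+o_P(1).$$
By Jensen's inequality,
$$\mathbb E\theta_g\ge\frac\sigma{\sqrt{1+\sigma^2}}-o(1).\tag{12}$$

**Step 3: The empirical law of the positions.** For a deterministic vector $\theta$, extend the plan by the variables
$$W_g'=\theta_gW_g+\sqrt{1-\theta_g^2}\,\operatorname{Cov}(\mu_g)^{1/2}Z_g',$$
with independent standard normal $Z_g'$. Call its law $Q_\theta$. We claim that the empirical law of the position histories, including $W_{g,i}'$ and $\hat x_i$, is within $o_P(1)$ of $Q_\theta$ in bounded-Lipschitz distance, at the realized $\theta$.

We argue by induction over the steps of the algorithm. The laws $Q_\theta$ form a compact family, so it suffices to check fixed bounded Lipschitz test functions. A draw from $\pi_j$ preserves the claim, by the law of large numbers and the Lipschitz property.

Consider a group. For fixed unit vectors $w$ and $w'$, the pairs $((Yw)_i,(Yw')_i)$ are conditionally independent across $i$. By Hoeffding's inequality, a test average deviates from its conditional mean by a fixed amount with probability $e^{-\Omega(D)}$. The average is $O(\|Y\|)$-Lipschitz in $(w,w')$, and its mean is $O(1)$-Lipschitz. A net of size $e^{O(N)}=e^{o(D)}$ therefore makes the convergence uniform over all unit vectors, including the realized ones.

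For fixed weights with vanishing largest entries, the Lindeberg central limit theorem applies. Each pair is approximately Gaussian, with marginal covariances $\operatorname{Cov}(\mu_{g,i})$ and cross-covariance $(w\cdot w')\operatorname{Cov}(\mu_{g,i})$. The approximation is uniform because the $\mu_{g,i}$ take finitely many values. This proves the claim.

The letters are bounded, and the empirical second moment of $W_{g,i}'$ is at most $\|Y\|^2$. The claim thus gives
$$R_g^*=R_g+o_P(1),\qquad\langle\hat x,W_g'\rangle=\theta_g\,\mathbb E[X\cdot W_g]+o_P(1).$$
Also $|\varepsilon_g^\circ|/\sqrt T\to\sqrt{\tau_g}$. All these variables have bounded moments, so (11) becomes
$$\frac{\sigma\,\mathbb Ev(\hat x)}{\sqrt T}=\sum_g\mathbb E[\theta_g]\,\sqrt{\tau_g}\,\xi'(R_g)\,\mathbb E[X\cdot W_g]+o(1).$$
The terms of a simple plan are nonnegative, so (12) and Proposition 1 complete the proof. ∎

### A.4 Proof of Theorem 2

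**Upper bound.** For a plan, put $c_j=\mathbb E[X\mid\mathcal P_j]$, $r_j=\mathbb E|X-c_j|^2$ and $\delta_j=r_{j-1}-r_j$. Let $g$ belong to round $j$, and put $u_g=\mathbb E\operatorname{tr}\operatorname{Cov}(\mu_g)$. Since $\mu_g$ is $\mathcal P_{j-1}$-measurable,
$$-2R_g=\mathbb E\int|X-a|^2\mu_g(da)\ge r_{j-1}+u_g.$$
The function $\xi'$ is nonnegative and nondecreasing, so $u_g\,\xi'(R_g)^2\le h(r_{j-1})$.

In the terms of (1) from round $j$, we may replace $X$ by $c_j-c_{j-1}$. Let $\tau_j$ be the total share of that round. Two applications of the Cauchy–Schwarz inequality bound the value by
$$\sum_j\sqrt{\tau_j\,\delta_j\,h(r_{j-1})}\le\Big(\sum_j\delta_j\,h(r_{j-1})\Big)^{1/2}\le\sqrt{S_k}.\tag{13}$$
The sums defining $S_k$ are lower Riemann sums of the nonincreasing function $h$. Hence $\sup_kS_k=S_\infty$.

**Lower bound.** Given $r_0\ge\dots\ge r_k=0$, let $u_j$ attain $h(r_{j-1})$. Use one group per round, and set
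$$c_0=0,\qquad c_j=c_{j-1}+\sqrt{\delta_j}\,Z_j,\qquad X=c_k.$$
Let $\mu_j$ be uniform on the two points $c_{j-1}\pm\sqrt{u_j}$, and take $\tau_j\propto\delta_jh(r_{j-1})$. Then (1) equals the middle expression in (13). Clipping all letters to $[-L,L]$ gives a valid plan. Its value converges to that expression as $L\to\infty$, by dominated convergence.

**The squared-exponential prior.** Here $h(r)=e^{-1-r}$. The sum $F_k=\sum_j\delta_je^{-r_{j-1}}$, as a function of $\delta_1,\dots,\delta_k$, satisfies
$$F_k=e^{-\delta_k}(\delta_k+F_{k-1}).$$
By induction, its unique maximizer on $[0,\infty]^k$ is $\delta_j=1-\alpha_{j-1}$, and its maximum is $\alpha_k$. At this point, the $j$th summand is the fraction $\delta_j/(\delta_j+\alpha_{j-1})=1-\alpha_{j-1}$ of the first $j$ summands. This gives the allocation.

Equality throughout (13) requires both this maximizer and $\tau_j\propto\delta_jh(r_{j-1})$. The left side of (13) extends continuously to $\delta\in[0,\infty]^k$. For any other shares, its maximum is therefore strictly below $\sqrt{S_k}$, and this maximum is continuous in the shares. The plans constructed in Appendix A.2 have the same round shares as the procedure, which proves the last assertion. ∎

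### A.5 Proof of Proposition 2

Identify a distribution on $\mathcal A$ with a probability vector $p$, so that $\operatorname{Cov}(p)=\operatorname{diag}(p)-pp^\top$. Let $p_s$ be the neutral Wright–Fisher diffusion [17], started at the uniform vector. It stays in the simplex and solves
$$dp_s=\operatorname{Cov}(p_s)^{1/2}\,dB_s.$$
By Itô's formula, $q(s)=\mathbb E|p_s|^2$ satisfies $q'=1-q$, with $q(0)=1/m$.

Divide $[0,S]$ into $k$ intervals of length $\Delta$, with endpoints $s_j$. Let $\mu_j=p_{s_{j-1}}$ and $Z_j=(B_{s_j}-B_{s_{j-1}})/\sqrt\Delta$, and draw $X$ from $p_S$. The martingale property gives $R_j=q(s_{j-1})$. By the Itô isometry,
$$\mathbb E[X\cdot W_j]=\sqrt\Delta\,\big(1-q(s_{j-1})+o(1)\big),$$
uniformly in $j$ as $\Delta\to0$.

Take $\tau_j$ proportional to $(1-R_j)^2\xi'(R_j)^2$. The square of the value then converges to
$$\int_0^S(1-q(s))^2\,\xi'(q(s))^2\,ds=\int_{1/m}^{q(S)}(1-q)\,\xi'(q)^2\,dq.$$
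Let $S\to\infty$. ∎
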